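# Stability of Horn's Problem and Global Likelihood Maximization in Products of PPCA and PMCA Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

When Gaussian experts are multiplied, their inverse covariances add. If each expert has a constrained spectrum and a free orientation, fitting the product is therefore tied to Horn's problem on the eigenvalues of sums of symmetric matrices.

In the first part of this work we prove a stability theorem for Horn's problem. Suppose that the spectra of real symmetric $d\times d$ matrices $A_1,\dots,A_n$ are compatible with a zero sum. Then the matrices can be rotated so that they sum to zero, at a total cost of at most $4(d-1)$ times the trace norm of $\sum_iA_i$. The cost is an integrated squared distance between spectral projections. The constant depends neither on $n$ nor on the spectra, and it is optimal within a factor of four. The $O(\varepsilon d^2)$ bound for the Paulsen problem is a special case.

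In the second part we apply the theorem to products of zero-mean probabilistic principal and minor component analysers (PPCA and PMCA), with any number of experts and fewer than $d$ factors each. For every positive definite sample covariance, every second-order stationary point of the likelihood is a global maximum. A local method with small weight decay comes within $\delta$ of the supremum of the log-likelihood per sample. Its number of steps is polynomial in the model size, $1/\delta$, and the norms of the sample covariance, the initial experts and their inverses.

In the third part we give the explicit maximum likelihood solution for products of $m<d$ one-factor PPCA experts, which Agakov (2000) obtained only in special cases.

# Chapter 1. Background

> Many hands make light work.
>
> – Proverb

## 1.1 Introduction

A product of experts (Hinton, 1999) builds a density by multiplying simple densities and renormalizing. Two questions arise for any family of experts. Which product fits the data best? Will a local search in the experts' parameters find it?

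Agakov (2000) studied these questions for Gaussian experts. For experts contracted in one direction, the product is a single PMCA model, and the fit is given by minor components. For experts elongated in one direction, the product is strictly weaker than a PPCA model with the same total number of factors. In that case he solved the likelihood equations only for special sample covariances. In the experiments on those covariances, conjugate gradients reached the same likelihood from different starting points.

We show that the absence of false maxima is a general property of such products. The difficulty is that a product of experts with several factors does not reduce to one low-rank model. Its spectrum is restricted by Horn's inequalities. These describe a convex set, but this alone says nothing about local search, because a small change of the spectrum might require a large movement of the experts. Our main theorem bounds the movement that is required.

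## 1.2 Structure of the Paper

Chapter 2 states the stability theorem. Chapter 3 states its consequences for the likelihood. Chapter 4 treats one-factor PPCA experts, and Chapter 5 compares the results with earlier work. Appendices A, B and C contain the proofs for Chapters 2, 3 and 4.

## 1.3 Products of Gaussians

Consider $m$ zero-mean Gaussian experts in $\mathbb R^d$ with inverse covariances $A_1,\dots,A_m$. Their product has inverse covariance $K=\sum_iA_i$. For a sample covariance $S$ and $0\le\kappa\le1$, put

$$f_\kappa=\operatorname{tr}(SK)-\ln\det K+\kappa\sum_i\operatorname{tr}A_i^{-1}.\tag{1.1}$$

The log-likelihood per sample is $-\frac12(d\ln2\pi+f_0)$, so learning minimizes $f_0$. The last term of (1.1) is an optional weight decay.

An expert has weights $W_i\in\mathbb R^{d\times q_i}$, with $q_i<d$, and an inverse noise variance $\beta_i=e^{x_i}$. We consider two types:

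$$A_i=(\beta_i^{-1}I+W_iW_i^T)^{-1}\quad\text{(PPCA)},\qquad A_i=\beta_iI+W_iW_i^T\quad\text{(PMCA)}.\tag{1.2}$$

A product may contain both types, and any of the $\beta_i$ may be tied together. The vector of all free parameters $(W_i,x_i)$ is denoted by $\theta$.

More generally, let $\Lambda$ be a convex set of $m$-tuples of positive decreasing vectors. The **spectral model** defined by $\Lambda$ consists of all tuples $(A_i)$ whose spectra lie in $\Lambda$. The products (1.2) are spectral models. Indeed, PPCA requires the largest $d-q_i$ eigenvalues of $A_i$ to equal $\beta_i$, PMCA requires the same of the smallest $d-q_i$, and ties are linear conditions.

## 1.4 Horn's Problem

A tuple $a=(a^1,\dots,a^n)$ of decreasing vectors in $\mathbb R^d$ is **feasible** if there are Hermitian matrices with these spectra and sum zero. We use two published facts (Klyachko, 1998; see also Fulton, 2000, and Knutson, 2000).

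**(H1)** The feasible tuples form a convex rational polyhedral cone.

**(H2)** Let $a$ be rational and feasible. For some positive integer $p$ the tuple $pa$ is integral, and the tensor product of the irreducible representations of $GL_d(\mathbb C)$ with highest weights $pa^1,\dots,pa^n$ contains the trivial representation.

## 1.5 Useful Notations

Matrices are real unless stated otherwise, and "decreasing" allows ties. We write $\lambda(A)$ for the decreasing vector of eigenvalues of $A$. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We put $\langle A,B\rangle=\operatorname{tr}A^TB$ and $[A,B]=AB-BA$. For tuples of spectra, $\|a-b\|_1=\sum_{i,j}|a^i_j-b^i_j|$. Finally,

$$\rho=\operatorname{diag}\Big(\tfrac{d-1}2,\ \tfrac{d-3}2,\ \dots,\ -\tfrac{d-1}2\Big).$$

The letter $C$ denotes an absolute constant, which may change from one occurrence to the next.

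# Chapter 2. Stability of Horn's Problem

> A miss is as good as a mile.
>
> – Proverb

## 2.1 Motivation

Horn's inequalities decide whether matrices with given spectra can sum to zero. For learning we need to know whether matrices that almost sum to zero are close to matrices that do. The estimate must remain valid when eigenvalues collide and when the spectra approach the boundary of the feasible cone, since both occur at maximum likelihood solutions.

## 2.2 The Cost of Moving an Expert

Let the symmetric matrices $A$ and $B$ have orthonormal eigenvectors $u_j$ and $v_k$. The matrix $p_{jk}=(u_j^Tv_k)^2$ is doubly stochastic. For any function $\phi$,

$$\|\phi(A)-\phi(B)\|_F^2=\sum_{j,k}p_{jk}\big(\phi(\lambda_j(A))-\phi(\lambda_k(B))\big)^2,\tag{2.1}$$

as one sees by computing $u_j^T(\phi(A)-\phi(B))v_k$. Define

$$D(A,B)=\sum_{j,k}p_{jk}\,|\lambda_j(A)-\lambda_k(B)|=\int_{\mathbb R}\big\|1_{(s,\infty)}(A)-1_{(s,\infty)}(B)\big\|_F^2\,ds .\tag{2.2}$$

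The second expression follows from (2.1), and it shows that $\sqrt D$ is a metric. If both spectra lie in an interval of length $L$, then (2.1) gives

$$\|A-B\|_F^2\le L\,D(A,B).\tag{2.3}$$

For positive semidefinite matrices it also gives

$$\|A^{1/2}-B^{1/2}\|_F^2\le D(A,B).\tag{2.4}$$

Thus $D$ controls the movement of the matrices and of their square roots.

## 2.3 The Stability Theorem

**Theorem 1.** *Let $A_1,\dots,A_n$ be symmetric $d\times d$ matrices whose spectra are feasible. There are symmetric matrices $B_i$ with $\lambda(B_i)=\lambda(A_i)$ and $\sum_iB_i=0$ such that*

$$\boxed{\ \sum_iD(A_i,B_i)\le4(d-1)\,\Big\|\sum_iA_i\Big\|_*\ }$$

*For every $d\ge2$, the statement is false with any constant smaller than $d-1$ in place of $4(d-1)$. This is so already for $n=3$ and arbitrarily small residuals $\sum_iA_i$.*

We shall use the theorem in the following form.

**Corollary 2.** *Let symmetric matrices $A_i$ have spectra $a$ and sum zero, and let $b$ be feasible. There are symmetric matrices $B_i$ with spectra $b$ and sum zero such that*

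$$\sum_iD(A_i,B_i)\le5d\,\|a-b\|_1 .$$

The proof moves the eigenspaces of all the $A_i$ by one linear map. Its main step bounds the squared movement of a subspace by a quantity that is *linear* in the projection onto it. The linear bounds can then be added over all eigenspaces and all summands.

**Lemma 3.** *Let $g$ be a diagonal matrix with positive decreasing entries. Let $P$ and $P'$ be the orthogonal projections onto a subspace $V$ and onto $gV$. Then*

$$\|P'-P\|_F^2\le8\operatorname{tr}\big(\rho(P'-P)\big).$$

The constant is independent of $d$, of $\dim V$ and of the condition number of $g$.

## 2.4 The Paulsen Problem as a Special Case

Let $n\ge d$. Suppose that the eigenvalues of $\sum_iv_iv_i^T$ and the numbers $(n/d)\|v_i\|^2$ all lie in $[1-\varepsilon,1+\varepsilon]$. Apply Corollary 2 to the matrices $v_iv_i^T$ and $-\sum_iv_iv_i^T$, taking as the target the spectra of an equal-norm Parseval frame. Then $\|a-b\|_1\le2\varepsilon d$.

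By (2.4), after a choice of signs, we obtain vectors $w_i$ with

$$\sum_iw_iw_i^T=I,\qquad \|w_i\|^2=d/n,\qquad\sum_i\|v_i-w_i\|^2\le10\varepsilon d^2 .$$

This is the order of the bound of Hamilton and Moitra (2019). Corollary 2 extends it to summands of any rank and any spectrum, and to any feasible spectrum of the sum.

# Chapter 3. The Likelihood of a Product

> All roads lead to Rome.
>
> – Proverb

## 3.1 Motivation

Let $s$ list the eigenvalues of $S$ in *increasing* order, and let $\gamma=\lambda(K)$. The von Neumann trace inequality gives

$$f_0\ge\varphi(\gamma):=\sum_j(s_j\gamma_j-\ln\gamma_j),\tag{3.1}$$

with equality after a suitable common rotation of the experts. The function $\varphi$ is convex.

Now move all spectra a fraction $\tau$ of the way towards those of a better model. The gain in $\varphi$ is of order $\tau$, while by Corollary 2 the experts need only move a distance of order $\sqrt\tau$. A gain that is quadratic in the distance can be detected by the gradient or the Hessian. The proofs must also keep $K$ aligned with $S$, which needs care when eigenvalues are close.

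## 3.2 Stationary Points

We say that $\theta$ has **size at most $R$** if

$$R\ge\max\big\{2,\ d,\ m,\ \|S\|,\ \|S^{-1}\|,\ \max_i\|A_i\|,\ \max_i\|A_i^{-1}\|\big\}.$$

We call $\theta$ **$\varepsilon$-stationary** if $\|\nabla f_\kappa(\theta)\|\le\varepsilon^2$ and $\nabla^2f_\kappa(\theta)\succeq-\varepsilon I$.

**Theorem 4.** *Let $0\le\kappa\le1$.*

*(a) In any spectral model, and for any $S\succeq0$, every local minimum of $f_\kappa$ as a function of $(A_1,\dots,A_m)$ is global.*

*(b) Consider a product of experts (1.2), and let $S\succ0$. If $\theta$ is $\varepsilon$-stationary and has size at most $R$, then*

$$\boxed{\ f_\kappa(\theta)-\inf f_\kappa\le R^{C}\varepsilon^{1/18}\ }$$

*The infimum is over all parameter values. In particular, at every critical point that is not a global minimum, the Hessian of $f_\kappa$ has a negative eigenvalue.*

No gaps between eigenvalues are assumed, and the data need not come from the model.

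## 3.3 Non-Linear Optimization

Consider the following rule with a fixed step length $\ell$.

1. If $\|\nabla f_\kappa\|>\varepsilon^2$, move a distance $\ell$ along $-\nabla f_\kappa$.
2. Otherwise, if the Hessian has an eigenvalue below $-\varepsilon$, move a distance $\ell$ along a corresponding eigenvector. Choose its sign so that its inner product with the gradient is not positive.
3. Otherwise stop.

**Theorem 5.** *Consider a product of experts (1.2) with $S\succ0$, a starting point of size at most $R$, and $0<\delta<1$. Take $\kappa$, $\varepsilon$ and $\ell$ to be suitable fixed powers of $\delta/R$. Then the rule stops after at most $(R/\delta)^C$ steps, at a point with*

$$f_0(\theta)\le\inf f_0+\delta .$$

The weight decay is needed because the infimum of $f_0$ may be approached only as the weights diverge. The next chapter gives an example.

# Chapter 4. Products of One-Factor PPCA Experts

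> Cut your coat according to your cloth.
>
> – Proverb

## 4.1 Covariance in the Visible Space

For one-factor experts the spectral constraints can be written down explicitly.

**Proposition 6.** *Let $m<d$. A covariance with eigenvalues $c_1\ge\dots\ge c_d>0$ belongs to a product of $m$ one-factor PPCA experts if and only if*

$$c_{m+1}=\dots=c_d\qquad\text{and}\qquad\sum_{j=1}^m\Big(1-\frac{c_d}{c_j}\Big)<1 .\tag{4.1}$$

*This holds both for tied and for individual noise variances.*

The first condition describes $m$-factor PPCA. The second is a single budget shared by all elongated directions. Agakov (2000, Section 5.4) suggested that individual noise variances would add representational power. When all $m$ weights may be non-zero, they do not.

## 4.2 ML Parameter Estimators

**Theorem 7.** *Let $m<d$, and let $S\succ0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The supremum of the likelihood over products of $m$ one-factor PPCA experts equals the likelihood of the covariance with the eigenvectors of $S$ and the eigenvalues*

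$$\boxed{\ c_j=\max(\lambda_j-\nu,\ \sigma^2)\ \ (j\le m),\qquad c_j=\sigma^2\ \ (j>m)\ }$$

*Here $\nu\ge0$ and $\sigma^2>0$ are any solution of the following conditions, and a solution exists:*

$$\sum_{j=1}^dc_j=\operatorname{tr}S-\nu,\qquad\sum_{j=1}^m\Big(1-\frac{\sigma^2}{c_j}\Big)\le1,\quad\text{with equality if }\nu>0.\tag{4.2}$$

*The supremum is attained if and only if the $m$-factor PPCA fit satisfies (4.1), and then the two fits agree. Otherwise, with tied noise, every weight vector diverges along every maximizing sequence.*

Thus the product lowers all retained principal variances by a common amount $\nu$ until the budget is met.

# Chapter 5. Conclusions

## 5.1 This Work in the Context of Previous Studies

**Products of Gaussians.** Tipping and Bishop (1999) classified the stationary points of a single PPCA model. Agakov (2000), Williams, Agakov and Felderhof (2001), and Williams and Agakov (2002) solved PMCA and studied the limits of products of one-factor PPCA experts.

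**Landscapes.** The absence of spurious optima is known for several low-rank problems (Ge, Jin and Zheng, 2017) and for variants of PCA (Hauser and Eftekhari, 2018). It is also known for the frame potential (Benedetto and Fickus, 2003), and for the fusion frame potential when tight fusion frames exist (Needham and Shonkwiler, 2023). Levin, Kileel and Boumal (2022) relate the preservation of local minima to the openness of a parametrization.

**Horn's problem.** The feasible cone was determined by Klyachko (1998) and Knutson and Tao (1999). Qualitative openness of the map from matrices to spectra belongs to the convexity theory of moment maps (Sjamaar, 1998; Knop, 2002; and, for real forms, O'Shea and Sjamaar, 2000). Theorem 4(a) is close in spirit to that theory. To our knowledge, no explicit bound that is uniform in the spectra was available, and Theorems 4(b) and 5 depend on such a bound.

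Franks (2018) constructs approximate solutions by scaling generic flags; see also Bürgisser et al. (2019). Lemma 8 below is a real version of this known fact, proved by the argument of Kempf and Ness (1979).

**The Paulsen problem.** Kwok, Lau, Lee and Ramachandran (2018) gave the first polynomial bound independent of $n$, using operator scaling with uniform marginals. The closest work to Theorem 1 is that of Hamilton and Moitra (2019). We take from them the plan of scaling a generic perturbation and measuring the movement by a linear transport potential. Their estimate concerns single vectors and uses the preservation of coordinate signs. Lemma 3 supplies the estimate for subspaces of any dimension, by a different argument.

Sharper bounds are known for the classical Paulsen problem in some parameter ranges (Ramachandran, 2021), and we do not claim to improve that special case. The integration of spectral projections in (2.2) goes back to Connes (1976).

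## 5.2 Assumptions and Limitations

The experts have zero means and freely adjustable orientations. Factor analysers with diagonal noise are therefore not covered. The optimality in Theorem 1 refers to the cost $D$ and to the worst case over spectra. We have not optimized the exponents in Theorems 4 and 5, and the step count is not a practical estimate.

# Appendix A. Derivation of the Stability Theorem

## A.1 Movement of a Subspace (Lemma 3)

□ Write $g=\operatorname{diag}(e^{h_1},\dots,e^{h_d})$, $\ell_r=h_r-h_{r+1}\ge0$ and $L=\max_r\ell_r$. Let $\Pi_r$ be the projection onto the first $r$ coordinates. We open all the gaps $\ell_r$ simultaneously at unit speed. Put

$$H(t)=\sum_{r:\ \ell_r>t}\Pi_r,\qquad g(t)=\exp\int_0^tH(s)\,ds,$$

and let $P(t)$ be the projection onto $g(t)V$. Then $P(0)=P$. Since $g(L)$ is a multiple of $g$, we also have $P(L)=P'$. Except at finitely many times,

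$$\dot P=(I-P)HP+PH(I-P)=[P,[P,H]].\tag{A.1}$$

Let $n_{jk}(t)=|H_{jj}(t)-H_{kk}(t)|$, an integer between $0$ and $|j-k|$. For $j<k$ put $t_{jk}=t_{kj}=\max_{j\le r<k}\ell_r$, and put $t_{jj}=0$. Then $n_{jk}(t)\ge1$ exactly when $t<t_{jk}$.

The diagonals of $\rho$ and $H$ are both decreasing, so (A.1) gives

$$\|\dot P\|_F^2=\|[H,P]\|_F^2=\sum_{j,k}n_{jk}^2P_{jk}^2,\qquad\operatorname{tr}(\rho\dot P)=\sum_{j,k}|j-k|\,n_{jk}P_{jk}^2 .$$

With $T=\operatorname{tr}\rho(P(L)-P(0))$, it follows that

$$\int_0^L\|\dot P\|_F^2\,dt\le T,\qquad\sum_{j,k}\int_0^{t_{jk}}P_{jk}^2\,dt\le\int_0^L\sum_{j,k}n_{jk}P_{jk}^2\,dt\le T.\tag{A.2}$$

Split each entry at its own time $t_{jk}$. That is, write $P(L)-P(0)=Y+Z$, where

$$Y_{jk}=P_{jk}(t_{jk})-P_{jk}(0),\qquad Z_{jk}=P_{jk}(L)-P_{jk}(t_{jk}).$$

We bound $Y$ in the Frobenius norm and $Z$ in the trace norm.

**The matrix $Y$.** Let $y$ be continuous and piecewise smooth on $[0,t_*]$, and put $c(t)=\cosh(t-t_*/2)/\cosh(t_*/2)$. Then

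$$y(t_*)-y(0)=\int_0^{t_*}(\dot yc+y\dot c)\,dt,\qquad\int_0^{t_*}(c^2+\dot c^2)\,dt=2\tanh(t_*/2)\le2 .$$

By the Cauchy–Schwarz inequality, $(y(t_*)-y(0))^2\le2\int_0^{t_*}(y^2+\dot y^2)\,dt$. Applying this to each entry and using (A.2), we get $\|Y\|_F^2\le4T$.

**The matrix $Z$.** At time $t$, divide the coordinates into blocks $\alpha$ according to the value $H_\alpha$ of $H(t)$. Two indices $j,k$ share a block exactly when $t\ge t_{jk}$. Hence $Z$ is the time integral of the block-diagonal part of $\dot P$. Since $P^2=P$, equation (A.1) gives

$$\dot P_{\alpha\alpha}=2H_\alpha P_{\alpha\alpha}-2\sum_\beta H_\beta P_{\alpha\beta}P_{\alpha\beta}^T=2\sum_\beta(H_\alpha-H_\beta)P_{\alpha\beta}P_{\alpha\beta}^T .$$

The block-diagonal part therefore has trace norm at most $2\sum_{j,k}n_{jk}P_{jk}^2$. By (A.2), $\|Z\|_*\le2T$.

Finally, $X=P(L)-P(0)$ is a difference of two projections, so $\|X\|\le1$. Thus

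$$\|X\|_F^2=\langle X,Y\rangle+\langle X,Z\rangle\le\tfrac12\|X\|_F^2+\tfrac12\|Y\|_F^2+\|Z\|_* ,$$

which gives $\|X\|_F^2\le8T$. ■

## A.2 Existence of a Scaling

Let $A_i=U_i\operatorname{diag}(a^i)U_i^T$ with $U_i$ orthogonal. For $g\in GL_d(\mathbb R)$, take the QR decompositions $gU_i=Q_iR_i$, where $R_i$ has a positive diagonal. Define

$$A_i(g)=Q_i\operatorname{diag}(a^i)Q_i^T,\qquad E(g)=\sum_iA_i(g).$$

**Lemma 8.** *Let $a$ be rational and feasible. For a dense set of orthogonal tuples $(U_i)$, we have $\inf_g\|E(g)\|_F=0$.*

□ By (H2) and complete reducibility, the tensor product carries a non-zero invariant linear functional $\chi$. Let $v_i$ be the highest weight vectors, and put

$$\Theta(X_1,\dots,X_n)=\chi(X_1v_1\otimes\dots\otimes X_nv_n).$$

The translates of $v_i$ span the $i$th representation, so $\Theta$ is a non-zero regular function on $GL_d(\mathbb C)^n$. It is unchanged when all the $X_i$ are multiplied on the left by one invertible matrix. When $X_i$ is multiplied on the right by an upper triangular $R_i$, it is multiplied by $\prod_j(R_i)_{jj}^{pa^i_j}$.

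A non-zero regular function is non-zero on a dense set of real tuples. Taking QR decompositions, we see that $\Theta$ is non-zero on a dense set of orthogonal tuples. Fix such a tuple $(U_i)$ and define

$$\Phi(g)=\sum_{i,j}a^i_j\ln(R_i)_{jj},\qquad\text{where }gU_i=Q_iR_i.$$

Then $|\Theta(U_1,\dots,U_n)|=|\Theta(Q_1,\dots,Q_n)|\,e^{p\Phi(g)}$. Since $\Theta$ is bounded on orthogonal tuples, $\Phi$ is bounded below.

If $\dot g=Hg$, then $Q_i^THQ_i=Q_i^T\dot Q_i+\dot R_iR_i^{-1}$. The first term on the right is skew-symmetric, so comparing diagonals gives $\dot\Phi=\operatorname{tr}(HE(g))$. The flow $\dot g=-E(g)g$ exists for all time because $E$ is smooth and bounded. Along it $\dot\Phi=-\|E(g)\|_F^2$, and so $\|E(g)\|_F$ takes arbitrarily small values. ■

## A.3 The Upper Bound in Theorem 1

□ First suppose that $a$ and $(U_i)$ are as in Lemma 8. Given $\eta>0$, choose $g$ with $\|E(g)\|_*\le\eta$. Multiplying $g$ on the left by an orthogonal matrix only conjugates $E(g)$, so we may take $g$ positive definite. Choose orthonormal coordinates in which $g$ is diagonal with decreasing entries.

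Let $P_{ik}$ and $P'_{ik}$ project onto the spans of the first $k$ columns of $U_i$ and of $gU_i$. Put $w_{ik}=a^i_k-a^i_{k+1}\ge0$. Then

$$A_i(g)-A_i=\sum_{k<d}w_{ik}(P'_{ik}-P_{ik}).$$

By (2.2) and Lemma 3,

$$D(A_i,A_i(g))=\sum_{k<d}w_{ik}\|P'_{ik}-P_{ik}\|_F^2\le8\operatorname{tr}\rho\,(A_i(g)-A_i).$$

Summing over $i$ and using $\|\rho\|=(d-1)/2$, we obtain

$$\sum_iD(A_i,A_i(g))\le4(d-1)\Big(\Big\|\sum_iA_i\Big\|_*+\eta\Big).$$

In the general case, (H1) lets us approximate $a$ by rational feasible tuples. Lemma 8 then lets us approximate $(U_i)$ by tuples to which the argument applies. Let these approximation errors and $\eta$ tend to zero, and pass to a subsequence along which the orthogonal matrices $Q_i$ converge. The limits $B_i$ of $A_i(g)$ have spectra $a^i$ and sum zero. The inequality passes to the limit by the first formula in (2.2). ■

## A.4 The Lower Bound in Theorem 1

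□ Let $J$ have ones on the first superdiagonal and zeros elsewhere, and let $\Omega=J-J^T$. Put

$$A_1=e^{t\Omega}\rho e^{-t\Omega},\qquad A_2=e^{-t\Omega}\rho e^{t\Omega},\qquad A_3=-2\rho .$$

The spectra do not depend on $t$, and they are feasible because the sum vanishes at $t=0$. Direct calculation gives

$$[\Omega,\rho]=-(J+J^T),\qquad[\Omega,[\Omega,\rho]]=-2(e_1e_1^T-e_de_d^T).$$

Therefore, for fixed $d$ and $t\to0$,

$$\|A_1+A_2+A_3\|_*=4t^2+o(t^2),$$

$$D(A_1,A_2)=\sum_{j,k}|j-k|\,(e^{-2t\Omega})_{jk}^2=8(d-1)t^2+o(t^2).$$

Any exact solution with these spectra satisfies $\|B_1+B_2\|_F=2\|\rho\|_F$ and $\|B_1\|_F=\|B_2\|_F=\|\rho\|_F$. Hence $B_1=B_2$. Since $\sqrt D$ is a metric,

$$D(A_1,B_1)+D(A_2,B_2)\ge\tfrac12D(A_1,A_2)=4(d-1)t^2+o(t^2).$$

Dividing by the trace norm of the residual and letting $t\to0$ proves the claim. ■

## A.5 Changing the Spectra (Corollary 2)

□ Let $\hat A_i$ have the ordered eigenvectors of $A_i$ and the spectrum $b^i$. Then

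$$\sum_iD(A_i,\hat A_i)=\|a-b\|_1,\qquad\Big\|\sum_i\hat A_i\Big\|_*\le\|a-b\|_1 .$$

Apply Theorem 1 to $(\hat A_i)$. The triangle inequality gives

$$\sum_iD(A_i,B_i)\le\big(1+2\sqrt{d-1}\big)^2\|a-b\|_1\le5d\,\|a-b\|_1 .\qquad■$$

# Appendix B. Derivations for the Likelihood

In this appendix $X\lesssim Y$ means $X\le R^CY$, and $O(Y)$ denotes a quantity whose norm is $\lesssim Y$.

## B.1 Alignment with the Sample Covariance

**Lemma 9.** *Let $K$ and $S$ be symmetric. For orthonormal vectors $u,v$, put $\Omega=uv^T-vu^T$ and $\psi(t)=\operatorname{tr}(Se^{t\Omega}Ke^{-t\Omega})$. Suppose that $|\psi'(0)|\le\delta$ and $\psi''(0)\ge-\delta$ for all such pairs. Then in some orthonormal basis*

$$\|K-\operatorname{diag}\gamma\|_F\le2d\sqrt\delta,\qquad\|S-\operatorname{diag}s\|_F\le2d\sqrt\delta,$$

*where $\gamma=\lambda(K)$ and $s$ lists the eigenvalues of $S$ in increasing order.*

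□ Choose a basis with $K-S=\operatorname{diag}\mu$ and $\mu$ decreasing. The off-diagonal entries of $K$ and $S$ then agree. Fix $j<k$, and put $y=K_{jj}-K_{kk}$ and $z=S_{jj}-S_{kk}$. Thus $y-z=\mu_j-\mu_k\ge0$. For the pair $e_j,e_k$,

$$|\psi'(0)|=2(y-z)|K_{jk}|,\qquad\psi''(0)=-2yz-8K_{jk}^2-2\sum_{l\ne j,k}(K_{jl}^2+K_{kl}^2).$$

Hence $2yz+8K_{jk}^2\le\delta$. Since $yz\ge-(y-z)^2/4$, we have $8K_{jk}^2\le\delta+(y-z)^2/2$. Multiplying by $K_{jk}^2$ gives $8K_{jk}^4\le\delta K_{jk}^2+\delta^2/8$, and so $K_{jk}^2\le\delta$.

Also, $y\ge z$ and $yz\le\delta/2$ imply $y\ge-\sqrt\delta$ and $z\le\sqrt\delta$. The diagonal of $K$ is therefore entrywise within $\sqrt\delta$ of its running minimum, which is decreasing. The diagonal of $S$ is within $\sqrt\delta$ of its running maximum, which is increasing. Each matrix is thus within $d\sqrt\delta$, in the Frobenius norm, of a correctly ordered diagonal matrix. The Hoffman–Wielandt inequality completes the proof. ■

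## B.2 A Partial Rotation

Two nearby matrices with the same spectrum may differ by a large rotation if some eigenvalues are close. The next lemma removes most of their difference by a small rotation.

**Lemma 10.** *Let $\lambda(B)=\lambda(B')$, $D=D(B,B')$ and $\omega>0$. There is an orthogonal matrix $Q$ with*

$$\|Q-I\|_F\le\sqrt{2D}/\omega,\qquad\|QB'Q^T-B\|_F\le4d\,\omega\sqrt D .$$

□ Divide the spectrum into clusters by cutting at every gap larger than $\omega^2$. Let $P_c$ and $P'_c$ be the spectral projections of $B$ and $B'$ for the cluster $c$. By (2.2),

$$\sum_c\|(I-P_c)P'_c\|_F^2\le D/\omega^2 .$$

The left side equals $\sum\sin^2\vartheta$, summed over the principal angles between corresponding cluster spaces. Let $Q$ send the principal vectors of each $P'_c$ to those of $P_c$. Then

$$\|Q-I\|_F^2=\sum2(1-\cos\vartheta)\le2\sum\sin^2\vartheta\le2D/\omega^2 .$$

For an eigenvalue $\lambda$, let $\phi(\lambda)\in[0,d\omega^2]$ be its distance from the bottom of its cluster. Considering equal and different clusters separately, we find $|\phi(\lambda)-\phi(\lambda')|^2\le d^2\omega^2|\lambda-\lambda'|$. By (2.1), $\|\phi(B')-\phi(B)\|_F\le d\omega\sqrt D$.

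The matrix $Q$ conjugates $B'-\phi(B')$ into $B-\phi(B)$. Hence

$$\|QB'Q^T-B\|_F=\|Q\phi(B')Q^T-\phi(B)\|_F\le2d\omega^2\|Q-I\|_F+d\omega\sqrt D\le4d\omega\sqrt D .\qquad■$$

## B.3 The Descent Step

**Proposition 11.** *Let $A=(A_i)$ and $A^*=(A_i^*)$ belong to a spectral model and have spectra $a$ and $a^*$. Suppose that $2$, $d$, $m$, $\|S\|$, $\|A_i\|$, $\|A_i^{-1}\|$ and $\|A_i^*\|$ are at most $R$. Suppose also that, in some orthonormal basis,*

$$\|K-\operatorname{diag}\gamma\|_F\le\zeta,\qquad\|S-\operatorname{diag}s\|_F\le\zeta .$$

*Let $0<\omega\le1$ and $\zeta\le\tau\le1/2$. Then there are symmetric matrices $A'_i$ with spectra $a_\tau=(1-\tau)a+\tau a^*$, and an orthogonal matrix $Q$, such that*

$$\sum_iD(A_i,A'_i)\lesssim\tau,\qquad\|Q-I\|_F\lesssim\sqrt\tau/\omega,$$

*and the tuple $A''=(QA'_iQ^T)$ satisfies*

$$f_\kappa(A'')\le f_\kappa(A)-\tau\big(f_\kappa(A)-f_\kappa(A^*)\big)+O(\zeta+\omega\tau+\tau^2).\tag{B.1}$$

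□ **An auxiliary summand.** Work in the given basis, and put

$$\eta=\frac1{4R^2},\qquad g_j=s_j-\frac1{\gamma_j},\qquad b=\gamma-\eta g,\qquad B=\operatorname{diag}b,\qquad E_0=\eta\operatorname{diag}g .$$

Thus $g=\nabla\varphi(\gamma)$. For $j<k$, the number $c=\eta/(\gamma_j\gamma_k)$ is at most $1/4$, and

$$b_j-b_k=(1-c)(\gamma_j-\gamma_k)+\eta(s_k-s_j),$$

$$\eta(g_j-g_k)=c(\gamma_j-\gamma_k)-\eta(s_k-s_j).$$

Both $\gamma_j-\gamma_k$ and $s_k-s_j$ are non-negative, so $\eta|g_j-g_k|\le b_j-b_k$. Therefore $E_0=h(B)$ for some 1-Lipschitz function $h$ on $\mathbb R$.

Put $E=K-B$ and $G=S-K^{-1}$. Then $E=E_0+O(\zeta)$ and $\eta G=E_0+O(\zeta)$.

**Application of Corollary 2.** Let $\gamma^*=\lambda(\sum_iA_i^*)$ and $\gamma_\tau=(1-\tau)\gamma+\tau\gamma^*$. By (H1), there are Hermitian matrices with spectra $a_\tau$ and sum $\operatorname{diag}\gamma_\tau$. This sum equals $B+E_\tau$, where

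$$E_\tau=E_0+\tau\operatorname{diag}(\gamma^*-\gamma).$$

So the tuple $(a_\tau,\lambda(-B),\lambda(-E_\tau))$ is feasible. It lies within $O(\tau+\zeta)=O(\tau)$ of the spectra of the zero-sum tuple $(A_1,\dots,A_m,-B,-E)$.

Corollary 2 gives symmetric matrices $A'_i$, $B'$ and $E'$, with spectra $a_\tau$, $\lambda(B)$ and $\lambda(E_\tau)$, such that

$$\sum_iA'_i=B'+E',\qquad\sum_iD(A_i,A'_i)+D(B,B')+D(E,E')\lesssim\tau .$$

By (2.3), $\|B'-B\|_F\lesssim\sqrt\tau$ and $\|E'-E_0\|_F\lesssim\sqrt\tau$.

**Rotating back.** Take $Q$ from Lemma 10, and put

$$X=QB'Q^T-B,\qquad E''=QE'Q^T,\qquad K''=\sum_iA''_i .$$

Then $\|Q-I\|_F\lesssim\sqrt\tau/\omega$, $\|X\|_F\lesssim\omega\sqrt\tau$, and $K''-B=E''+X$. By (2.1), the function $h$ is also 1-Lipschitz on symmetric matrices in the Frobenius norm. Hence

$$\begin{aligned}\|E''-E_0\|_F&\le\|E'-E_0\|_F+\|h(QBQ^T)-h(B)\|_F\\&\le\|E'-E_0\|_F+\|B-B'\|_F+\|X\|_F\ \lesssim\ \sqrt\tau .\end{aligned}$$

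The matrices $B$ and $B+X$ have the same spectrum. Let $p_{jk}$ be the squared overlaps of their eigenvectors, and let $\hat h$ be a primitive of $h$. Since $p$ is doubly stochastic,

$$\langle E_0,X\rangle=\sum_{j,k}p_{jk}h(b_j)(b_k-b_j),\qquad\sum_{j,k}p_{jk}\big(\hat h(b_k)-\hat h(b_j)\big)=0 .$$

Subtracting the two sums and using Taylor's formula and (2.1), we get

$$|\langle E_0,X\rangle|\le\tfrac12\sum_{j,k}p_{jk}(b_k-b_j)^2=\tfrac12\|X\|_F^2 .$$

It follows that $\langle E'',X\rangle=O(\omega\tau)$. Since $\|E''\|_F=\|E_\tau\|_F$,

$$\|K''-B\|_F^2=\|E_0\|_F^2+2\eta\tau\,g^T(\gamma^*-\gamma)+O(\omega\tau+\tau^2).\tag{B.2}$$

**The change of the objective.** Both $K$ and $K''$ are at least $I/(2R)$. On the segment between them, the Hessian of $-\ln\det$ is therefore at most $1/\eta$. Consequently

$$\begin{aligned}2\eta\big(f_0(A'')-f_0(A)\big)&\le2\langle\eta G,K''-K\rangle+\|K''-K\|_F^2\\&=\|K''-B\|_F^2-\|E_0\|_F^2+O(\zeta).\end{aligned}\tag{B.3}$$

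By the convexity of $\varphi$, by (3.1), and by the assumed alignment,

$$g^T(\gamma^*-\gamma)\le\varphi(\gamma^*)-\varphi(\gamma)\le f_0(A^*)-f_0(A)+O(\zeta).$$

Together with (B.2) and (B.3), this proves (B.1) for $\kappa=0$. The weight decay $\kappa\sum_{i,j}1/a^i_j$ is a convex function of the spectra, so (B.1) holds for every $\kappa$. ■

## B.4 Local Minima (Theorem 4(a))

□ Let $A$ be a local minimum. A common rotation of the experts stays in the model and changes only the term $\operatorname{tr}(SK)$. Lemma 9 therefore applies with $\delta=0$, and we may take $\zeta=0$ in Proposition 11.

Suppose that $\Delta=f_\kappa(A)-f_\kappa(A^*)>0$ for some $A^*$ in the model. Fix $\omega$ so small that the term $O(\omega\tau)$ in (B.1) is at most $\tau\Delta/2$. The tuple $A''$ lies in the model because $\Lambda$ is convex. As $\tau\to0$ it tends to $A$, and $f_\kappa(A'')<f_\kappa(A)$ for all small $\tau>0$. This contradicts local minimality. ■

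## B.5 Approximate Stationary Points (Theorem 4(b))

□ **Preliminary bounds.** Since $S\succeq I/R$ and $\ln y\le y/(2R)+\ln2R$, every parameter value satisfies

$$f_\kappa\ge f_0\ge\frac{\operatorname{tr}K}{2R}-d\ln2R .\tag{B.4}$$

Also $f_\kappa(\theta)\lesssim1$, so $f_\kappa(\theta)-\inf f_\kappa\lesssim1$. We may therefore assume that $\varepsilon$ is smaller than any fixed power of $1/R$ that we need. We may also assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by a limit.

Let $A^*$ be any member of the model with $\Delta=f_\kappa(\theta)-f_\kappa(A^*)>0$. By (B.4), $\|A_i^*\|\lesssim1$. Proposition 11 is thus available, with a fixed power of $R$ in place of $R$.

On the unit ball around $\theta$, the quantities $\beta_i^{\pm1}$, $W_i$, $A_i^{\pm1}$ and $K^{-1}$ are $O(1)$. Hence so are the first three derivatives of $f_\kappa$.

**Alignment.** For $\Omega$ as in Lemma 9, the curve $W_i\mapsto e^{t\Omega}W_i$ has velocity and acceleration $O(1)$. Stationarity therefore gives the hypothesis of that lemma with $\delta\lesssim\varepsilon$. We may take $\zeta=R^C\sqrt\varepsilon$. Apply Proposition 11 with

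$$\omega=\zeta^{1/9},\qquad\tau=\omega^8 .$$

**Return to the weights.** The matrices $A'_i$ are experts of the original types, with $\beta'_i=(1-\tau)\beta_i+\tau\beta_i^*$. Ties are preserved, and $|x'_i-x_i|\lesssim\tau$.

Let $M_i=W_iW_i^T$. It equals $A_i^{-1}-\beta_i^{-1}I$ for PPCA and $A_i-\beta_iI$ for PMCA. Define $M'_i$ in the same way from $A'_i$ and $\beta_i'$. It is positive semidefinite and has rank at most $q_i$.

The eigenvalues of $A_i$ and $A'_i$ are at least $1/(2R)$, and inversion is $4R^2$-Lipschitz in that range. By (2.2) and (2.4),

$$\|M_i^{1/2}-M_i'^{1/2}\|_F^2\le D(M_i,M'_i)\lesssim D(A_i,A'_i)+\tau\lesssim\tau .$$

Choose $W'_i\in\mathbb R^{d\times q_i}$ closest to $W_i$ subject to $W'_iW_i'^T=M'_i$. By the orthogonal Procrustes formula,

$$\|W'_i-W_i\|_F^2=\operatorname{tr}M_i+\operatorname{tr}M'_i-2\|M_i^{1/2}M_i'^{1/2}\|_*\le\|M_i^{1/2}-M_i'^{1/2}\|_F^2 .$$

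The parameter vector $\theta''=(QW'_i,x'_i)$ represents $A''$, and

$$r=\|\theta''-\theta\|\lesssim\sqrt\tau/\omega=\omega^3 .$$

**Comparison.** We have $r\le1$ and $\varepsilon\le\omega^{18}$. Taylor's formula and stationarity give

$$f_\kappa(\theta)-f_\kappa(\theta'')\lesssim\varepsilon^2r+\varepsilon r^2+r^3\lesssim\omega^9 .$$

On the other hand, (B.1) gives

$$f_\kappa(\theta)-f_\kappa(\theta'')\ge\omega^8\Delta-O(\omega^9).$$

Hence $\Delta\lesssim\omega\lesssim\varepsilon^{1/18}$, uniformly in $A^*$. ■

## B.6 The Number of Steps (Theorem 5)

□ Replacing each $A_i$ by $A_i+\sqrt\kappa I$ preserves the types of the experts and the ties. It increases $f_0$ by at most $\sqrt\kappa\,m\operatorname{tr}S$, and it makes the weight decay at most $\sqrt\kappa\,md$. With $\kappa=(\delta/R)^{10}$ we obtain

$$\inf f_\kappa\le\inf f_0+\delta/2 .$$

At the starting point, $f_\kappa\lesssim1$. By (B.4), all points with no larger value satisfy $\|A_i\|\lesssim1$ and $\|A_i^{-1}\|\lesssim1/\kappa$. They therefore have size at most $R_1=(R/\delta)^C$. Within unit distance of these points, the second and third derivatives of $f_\kappa$ are bounded by $M=R_1^C$.

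Choose $\varepsilon\le1$ so that the bound of Theorem 4(b), for size $R_1$, is at most $\delta/2$. Then choose $\ell\le\varepsilon^2/(4M)$. Both can be taken to be fixed powers of $\delta/R$.

A gradient step lowers $f_\kappa$ by at least $\varepsilon^2\ell-M\ell^2/2$. A curvature step lowers it by at least $\varepsilon\ell^2/2-M\ell^3/6$. Both amounts are at least $\varepsilon\ell^2/4$. Thus the iterates remain in the initial sublevel set, and by (B.4) the rule stops within $(R/\delta)^C$ steps. At the final point,

$$f_0\le f_\kappa\le\inf f_\kappa+\delta/2\le\inf f_0+\delta .\qquad■$$

# Appendix C. Analytic Solution for One-Factor PPCA Experts

## C.1 Representable Covariances (Proposition 6)

□ An expert with weight vector $w_i$ has

$$A_i=\beta_i(I-t_iu_iu_i^T),\qquad t_i=\frac{\beta_i\|w_i\|^2}{1+\beta_i\|w_i\|^2}\in[0,1),$$

where $u_i$ is a unit vector along $w_i$. Put $\beta=\sum_i\beta_i$. Then $K=\beta(I-P)$, where $P\succeq0$, $\operatorname{rank}P\le m$ and $\operatorname{tr}P<1$. Since $m<d$, we have $\beta=1/c_d$, and the eigenvalues of $P$ are $1-c_d/c_j$. This proves that (4.1) is necessary.

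Conversely, suppose that (4.1) holds, and define $\beta=1/c_d$ and $P=I-K/\beta$. Write $P=FF^T$ with $F\in\mathbb R^{d\times m}$. By the Schur–Horn theorem, $F^TF$ is orthogonally similar to a matrix with constant diagonal. We may therefore take all columns of $F$ to have squared norm $(\operatorname{tr}P)/m$. Let $u_i$ be unit vectors along these columns, and set $\beta_i=\beta/m$ and $t_i=\operatorname{tr}P$. These experts have tied noise, and their inverse covariances sum to $K$. ■

## C.2 The ML Solution (Theorem 7)

□ Here $\gamma_j=1/c_j$ denotes the inverse variance paired with $\lambda_j$. By Proposition 6 and the trace inequality, $\inf f_0$ is the minimum of

$$\sum_{j=1}^d(\lambda_j\gamma_j-\ln\gamma_j)$$

over positive $\gamma$ and $\beta$ subject to

$$\gamma_j\le\beta\ \ (j\le m),\qquad\gamma_j=\beta\ \ (j>m),\qquad\sum_{j=1}^d\gamma_j\ge(d-1)\beta .$$

The last constraint is the closure of the budget in (4.1). No ordering of $\gamma_1,\dots,\gamma_m$ need be imposed, since every such vector defines a limit of products that commute with $S$.

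The objective is strictly convex in $\gamma$. It tends to infinity at the boundary of the positive orthant and at infinity. The minimizer therefore exists and is unique. The constraints are linear, so the Karush–Kuhn–Tucker conditions are necessary and sufficient.

Let $\nu\ge0$ be the multiplier of the last constraint. Let $\mu_j$ be the multiplier of the constraint on $\gamma_j-\beta$, with $\mu_j\ge0$ for $j\le m$. Stationarity in $\gamma_j$ and in $\beta$ reads

$$c_j=\lambda_j-\nu+\mu_j,\qquad\sum_j\mu_j=(d-1)\nu .$$

Put $\sigma^2=1/\beta$. Feasibility and complementary slackness for $j\le m$ are equivalent to $c_j=\max(\lambda_j-\nu,\sigma^2)$. Summing the first equation over $j$ turns the second into $\sum_jc_j=\operatorname{tr}S-\nu$. Feasibility and complementary slackness for the last constraint give the rest of (4.2).

Without the last constraint, the program is that of $m$-factor PPCA. If its solution satisfies (4.1), then it is a product of experts and attains the supremum.

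Otherwise the last constraint holds with equality at our minimizer. For if it were slack, then $\nu=0$, and our minimizer would be a PPCA solution satisfying (4.1). By Proposition 6 the supremum is then not attained.

In this case the spectra converge to the minimizer along any maximizing sequence, so $\operatorname{tr}P\to1$ and $\beta\to1/\sigma^2$. With tied noise, $\operatorname{tr}P$ is the average of the numbers $t_i<1$. Hence every $t_i$ tends to $1$, and every $\|w_i\|$ tends to infinity. ■
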